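# The Price of Learning a Likelihood: Kernel Bayes' Rule against Every Plug-in Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian updating when the likelihood is known only through $n$ samples. A *plug-in rule* learns a model from the samples and then applies Bayes' rule exactly to whichever prior is supplied. The importance-weighted kernel Bayes' rule (IW-KBR) learns no such model, and solves a new regression problem for each prior. We show that the second approach can be more accurate than every instance of the first, and we determine by how much. For smooth likelihoods, $d$-dimensional observations and bounded density ratios, the minimax risk of plug-in rules is of order $n^{-4/(d+4)}$, the rate of rejection ABC. The rate of IW-KBR approaches $n^{-1}$ as the smoothness grows. We find the minimax exponent of plug-in rules for every Hölder smoothness of the density ratio, and hence the threshold at which the gap closes. When only the posterior is smooth, the plug-in rate is $n^{-2/(d+2)}$, even if negative weights are allowed. In high dimensions, there are problems on which IW-KBR with one learned feature needs $O(\log d)$ samples and every plug-in rule needs $e^{\Omega(d)}$.

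## 1 Introduction

Suppose that we have sampled pairs of latent and observable variables, and that we want the posterior under a prior other than the one that generated the samples. This happens in simulation-based inference, in prior sensitivity analysis, and at every step of a filter with an unknown observation model.

The usual approach is to learn a model and insert it into Bayes' rule. The model may be a likelihood (Papamakarios et al., 2019), a likelihood ratio (Hermans et al., 2020), a posterior that is later reweighted (Papamakarios and Murray, 2016), or the samples accepted by approximate Bayesian computation (ABC). We call all such procedures *plug-in rules*.

Kernel Bayes' rule (Fukumizu et al., 2013) avoids the model and estimates the mean embedding of the posterior directly. Building on Song et al. (2016), Xu et al. (2022) formulated it as an importance-weighted regression, which is solved again whenever the prior changes. They proved convergence rates and introduced learned features. Optimal rates for importance-weighted regression have since been obtained by Gogolashvili (2026) and Liu and Guo (2026). These results do not say whether avoiding the model gains anything, since a sufficiently good likelihood estimator might be equally accurate for every prior.

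We show that in general no such estimator exists. Our lower bounds allow any architecture, any learned summary statistics and unlimited computation. The table gives the resulting mean squared errors. Here $s$ is the smoothness in the observation, and $a$ is the smoothness of the density ratio divided by the latent dimension.

| Setting | Best plug-in rule | IW-KBR |
|---|---|---|
| Smooth likelihood, bounded ratio | $n^{-4/(d+4)}$ | $n^{-2s/(2s+d)}$ |
| Smooth likelihood, Hölder ratio | $n^{-\min\{\frac{2s}{2s+d},\ 2a+\frac{4}{4+d(1+2a)}\}+o(1)}$ | $n^{-2s/(2s+d)}$ |
| Smooth posterior | $n^{-2/(d+2)}$ | $n^{-2s/(2s+d)}$ |
| Posterior depends on one of $d$ bits | constant while $n+1\le e^{d/8}$ | $(\log d)/n$ |

The middle column is our contribution. The last column follows from standard arguments.

Section 2 defines the two kinds of rule. Section 3 treats smooth likelihoods and constructs a plug-in rule with the optimal exponent. Section 4 treats smooth posteriors and high-dimensional observations, and Section 5 discusses related work. The proofs are in the appendix.

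## 2 Background and preliminaries

**Updating from samples:** We observe i.i.d. pairs $(x_i,z_i)_{i=1}^n$ from $P(dx,dz)=p(z)g(dx|z)\,dz$. The likelihood $g$ is unknown. The prior is $\pi\propto rp$, and $Q$ is the joint law with prior $\pi$ and likelihood $g$. Every method is given $p$ and the density ratio $r$, which need not be normalized.

Write $\mu(F)=\int F\,d\mu$ and $\mu_x=P(Z\in\cdot\,|X=x)$. For a bounded feature map $\phi$ with values in a separable Hilbert space, the posterior embedding is
$$m_r(x)=\mathbb E_Q[\phi(Z)|X=x]=\frac{\mu_x(r\phi)}{\mu_x(r)}.$$
The *risk* of an estimate is $\mathbb E\int\|\hat m(x)-m_r(x)\|^2\,dQ_X(x)$. Its worst case is taken over pairs $(g,r)$ outside the expectation, so the prior never depends on the sample.

**Importance-weighted KBR:** Given a feature map $\psi$ of the observations, IW-KBR returns $\hat m(x)=\hat E^*\psi(x)$, where
$$\hat E=\arg\min_E\ \frac1n\sum_{i=1}^n r(z_i)\|\phi(z_i)-E^*\psi(x_i)\|^2+\lambda\|E\|_{\rm HS}^2. \tag{1}$$
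With adaptive features $\psi_\theta$, the same loss is also minimized over $\theta$ (Xu et al., 2022).

**Plug-in rules:** A plug-in rule computes a probability measure $\hat\mu_x$ from the sample, the point $x$ and any internal randomness, without using $r$. Its answer is
$$\hat m_r(x)=\frac{\hat\mu_x(r\phi)}{\hat\mu_x(r)}. \tag{2}$$
Exact Bayesian inference with a fitted likelihood $\hat g$ is the case $\hat\mu_x\propto\hat g(x|z)p(z)\,dz$. Rejection ABC is the case in which $\hat\mu_x$ is uniform on the $z_i$ with $|x_i-x|_\infty\le h/2$, and equals $p$ if there are none.

A *signed plug-in rule* may use any finite signed measure, such as the weights of a conditional mean embedding fitted under $P$. It may project its answer onto the ball of radius $\sup\|\phi\|$. If the denominator vanishes, it returns a fixed value $\phi(z_0)$.

This class contains every update that commutes with reweighting, a property related to external Bayesianity (Genest, 1984). Indeed, if an update returns measures satisfying $\hat\mu^{rr'}_x\propto r'\hat\mu_x^{r}$, then taking $r=1$ shows that it has the form (2).

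**Notation and a baseline:** For $\sigma>0$, $\|F\|_{C^\sigma}$ is the maximum of the sup norms of the derivatives of order at most $\ell=\lceil\sigma\rceil-1$ and the $(\sigma-\ell)$-Hölder constants of those of order $\ell$. The space $C^0$ consists of all bounded measurable functions, with the sup norm. Constants may depend on all fixed parameters unless they are called absolute.

On the torus $\mathbb T^d$, the Sobolev kernel of order $t$ has Fourier coefficients $(1+|k|)^{-2t}$. Throughout,
$$s>2,\qquad \beta=\frac{2s}{2s+d},\qquad H=n^{-1/(2s+d)}.$$

**Proposition 2.1.** *Let $X\in\mathbb T^d$, $1/4\le r\le 9/4$ and $\|m_r\|_{C^s}\le M$. Use the Sobolev kernel of order $t$ with $\max\{s,d/2\}<t<s+d/2$, and set $\lambda=H^{2t}$. Then IW-KBR has risk $O(n^{-\beta})$, uniformly in $P$ and $r$.*

This is a vector-valued form of the known rate. We prove it to keep the comparison self-contained.

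## 3 Plug-in Rules for Smooth Likelihoods

In this section we determine the minimax exponent of plug-in rules, and then describe a rule that attains it.

### 3.1 Convergence Analysis

Let $\mathcal X=\mathbb T^d$, $\mathcal Z=[0,1]^D$ and $p\equiv1$. Fix $M\ge2$ and $\alpha\ge0$.

**Assumption 3.1.** The likelihood belongs to the class $\mathcal G_s$ of conditional densities with $g\ge1/M$ and $\|g(\cdot|z)\|_{C^s}\le M$ for all $z$.

**Assumption 3.2.** The ratio belongs to $\mathcal R_\alpha=\{r:\|r-1\|_{C^\alpha}\le1/2\}$. The feature map $\phi$ is continuous, nonconstant and in $C^\alpha$.

The condition on $\phi$ holds for the Gaussian kernel and for the posterior mean, $\phi(z)=z$. The prior is always within a constant factor of $p$, so poor overlap plays no role. Define
$$a=\frac{\alpha}{D},\qquad \kappa=\kappa(a)=2a+\frac{4}{4+d(1+2a)}.$$

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2. The minimax risk over all rules is of order $n^{-\beta}$, and IW-KBR attains it. For every $\epsilon>0$, the minimax risk $R_n^{\rm plug}$ over plug-in rules satisfies*
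$$n^{-\beta}+n^{-\kappa-\epsilon}\ \lesssim\ R_n^{\rm plug}\ \lesssim\ (n^{-\beta}+n^{-\kappa})\log^{10}n$$
*for all large $n$. If $\alpha=0$, then $R_n^{\rm plug}\asymp n^{-4/(d+4)}$, and rejection ABC attains this rate.*

The function $\kappa$ is increasing, and $\kappa(0)<\beta<\kappa(1/2)$. Hence there is a unique $a^*\in(0,1/2)$ with $\kappa(a^*)=\beta$. Learning a likelihood costs a power of $n$ exactly when $\alpha/D<a^*$. For example, take $d=4$, $s=10$, $D=20$ and Lipschitz ratios. The exponent of IW-KBR is $0.83$, while the best plug-in exponent is $0.58$.

Xu et al. (2022) assume that the ratio lies in an RKHS. For Sobolev kernels, this calls for more than $D/2$ derivatives. Theorem 3.3 places the advantage of their method below that level of smoothness, where the ratio is rough or the latent dimension is large.

The gap persists in two familiar submodels.

**Corollary 3.4.** *Suppose Assumption 3.2.*

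*(i) Let $X=G(Z)+\xi \pmod 1$, where $G$ is an unknown measurable map and $\xi\sim\mathcal N(0,\sigma^2I)$ with known $\sigma>0$. For $\alpha=0$, the minimax risk of plug-in rules is of order $n^{-4/(d+4)}$. IW-KBR attains $O(n^{-1+\epsilon})$ for any prescribed $\epsilon>0$.*

*(ii) Restrict $\mathcal G_s$ to likelihoods with $\|g\|_{C^\gamma(\mathcal X\times\mathcal Z)}\le M$, where $\gamma\le D/3$. Every plug-in rule has worst-case risk $\gtrsim n^{-4/(d+4)-6(\alpha+\gamma)/D}$.*

By part (ii), no fixed number of derivatives of the prior and the likelihood removes the gap in all latent dimensions.

The lower bound comes from positivity. A plug-in rule must serve priors that favor latent values whose observations tend to fall away from $x$. It can do so only by concentrating on the few sampled latents whose observations fell near $x$. A measure concentrated on so few points then integrates other priors poorly.

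Exact knowledge of $r$ is not essential for IW-KBR. Suppose that $\hat r\in[1/4,9/4]$ is estimated from separate draws of the latent variable. Then $\sup_x\|m_{\hat r}(x)-m_r(x)\|\lesssim\|\hat r-r\|_{L^1}$, so the risk is $O(n^{-\beta}+\mathbb E\|\hat r-r\|_{L^1}^2)$.

### 3.2 An Optimal Plug-in Rule

We may assume that $0<a\le a^*$. A larger $a$ is replaced by $a^*$, and $a=0$ is handled by ABC. Put $h=n^{-1/(4+d(1+2a))}$, so that
$$h^4n^{-2a}=(nh^d)^{-1-2a}=n^{-\kappa}. \tag{3}$$

Let $K_h$ be the uniform density on $[-h/2,h/2]^d$. Fix a smooth function $L$ supported in $(-1/2,1/2)^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $L_b=b^{-d}L(\cdot/b)$. All convolutions act on $x$. The rule is based on the decomposition
$$g=(1-\varepsilon)g_h+v,\qquad g_h=K_h*g,\qquad \varepsilon=C_1h^2. \tag{4}$$
Since $g\ge1/M$ and $|g-g_h|\lesssim h^2$, we have $v\ge0$ when $C_1$ is large enough. We estimate $g_h$ by a positive quadrature on ABC samples. The remainder $v$ is so small that a signed estimate of it can be projected onto the nonnegative functions at no cost in rate.

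For the quadrature, divide $\mathcal Z$ into $J\asymp nh^d/\log^5n$ congruent cubes. For each cube $c$, let $\mathbf p_c(z)\in\mathbb R^N$ list the polynomials of degree at most $\alpha$ that are orthonormal for the uniform probability on $c$. Its first entry is $1$, and it is set to zero outside $c$.

For the remainder, let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of the same degree on dyadic cubes of side $2^{-j}$, with $\Pi_{-1}=0$. For $j\ge0$ with $2^{jD}\le n$, set
$$H_j=(2^{jD}/n)^{1/(2s+d)},\qquad V_j=L_{H_j}-(1-\varepsilon)K_h*L_{H_j}.$$
Finally, let $\|\nu\|_*=\sup\{|\nu(F)|:\|F\|_{C^\alpha}\le1\}$.

> **Algorithm 1: Calibrated ABC**
>
> **Input:** the sample, split into halves $I_1,I_2$; the conditioning point $x$; $k=\lceil\log^2n\rceil$.
>
> 1. For each cube, compute $\hat{\mathbf w}_c=|I_1|^{-1}\sum_{i\in I_1}(K_h*L_H)(x-x_i)\,\mathbf p_c(z_i)$.
> 2. Group the points $z_i\in c$ with $i\in I_2$ and $K_h(x-x_i)>0$ into consecutive batches of size $k$. For a batch $\zeta_1,\dots,\zeta_k$, let $\hat\Sigma=k^{-1}\sum_l\mathbf p_c(\zeta_l)\mathbf p_c(\zeta_l)^\top$. Keep the batch with probability $\det\hat\Sigma/\sup\|\mathbf p_c\|^{2N}$. Denote the first kept batch by $(\zeta_{cl})_l$ and its matrix by $\hat\Sigma_c$.
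> 3. Set $\hat\nu=k^{-1}\sum_{c,l}\hat{\mathbf w}_c^\top\hat\Sigma_c^{-1}\mathbf p_c(\zeta_{cl})\,\delta_{\zeta_{cl}}$.
> 4. Define $\tilde v(F)=n^{-1}\sum_{i,j}V_j(x-x_i)\,(\Pi_j-\Pi_{j-1})F(z_i)$. Choose an integrable $\hat v\ge0$ that minimizes $\|\hat v-\tilde v\|_*$ to within $1/n$.
> 5. Return $\hat\mu_x\propto(1-\varepsilon)\hat\nu+\hat v$. If some cube has no kept batch, or some weight in step 3 is not positive, return $p$.

We make no claim about the computational efficiency of step 4. The purpose of the algorithm is to show that the exponent $\kappa$ is exact.

## 4 Smooth Posteriors and High-Dimensional Observations

Under Assumption 3.1, a signed plug-in rule can escape the lower bound by using $n^{-1}\sum_iL_H(x-x_i)\delta_{z_i}$. However, IW-KBR needs only the posterior of interest to be smooth. Under that weaker condition negative weights do not help, and the ratio has to enter the fit.

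In this section $Z=(Y,U)$ is uniform on $\{-1,1\}\times[0,1]$ under $P$, and $\phi(Z)=Y$. Thus we infer a binary label in the presence of a nuisance variable. The likelihood is any Markov kernel, and $1/4\le r\le9/4$.

**Theorem 4.1.** *Let $\mathcal X=\mathbb T^d$, and consider all pairs $(g,r)$ for which $m_r$ has a version with $\|m_r\|_{C^s}\le M$. The minimax risk of signed plug-in rules is of order $n^{-2/(d+2)}$, and rejection ABC attains it. IW-KBR has risk $O(n^{-\beta})$.*

As the dimension grows, the difference becomes exponential.

**Theorem 4.2.** *Let $\mathcal X=\{-1,1\}^d$ with $d\ge2$. Consider all pairs $(g,r)$ such that $P_X(x)\ge2^{-d-1}$ for all $x$, and $m_r(x)=\vartheta x_j$ for some coordinate $j$ and some $|\vartheta|\le1/2$. There are absolute constants $c,C>0$ such that:*

*(i) IW-KBR with the adaptive feature $\psi_\theta(x)=x_\theta$, $\theta\in\{1,\dots,d\}$, and $\lambda=0$ has risk at most $C(\log d)/n$.*

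*(ii) If $n+1\le e^{d/8}$, every plug-in rule has worst-case risk at least $c$.*

*(iii) If $n\le2^{d/4-1}$, every signed plug-in rule has worst-case risk at least $c/d^2$.*

*Parts (ii) and (iii) remain true if the rule chooses $z_1,\dots,z_n$ sequentially, with knowledge of $x$.*

IW-KBR passes the accuracy in (iii) after $O(d^2\log d)$ samples. Every update that commutes with reweighting needs exponentially many.

## 5 Related Work on Reusable Models

Barber et al. (2015) showed that $n^{-4/(d+4)}$ is the best mean squared error of rejection ABC over choices of its tolerance; see also Blum (2010). Their lower bound concerns that one algorithm, whereas ours concerns every learned model. Recent methods adapt a trained diffusion model to a new prior (Yang et al., 2025; Zang et al., 2026; Zhao et al., 2026). Our bounds apply to the distribution they aim to sample, which is the trained posterior multiplied by $r$.

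The closest conceptual predecessors are in semiparametric statistics. Robins and Ritov (1997) showed that estimators which ignore known sampling weights can fail where inverse weighting succeeds. Bickel and Ritov (2003) showed that a rate-optimal density estimator cannot in general be plugged into all bounded linear functionals at the parametric rate. We require no accuracy of the fitted density itself, and obtain the rate of the resulting posterior.

For integrated squared error, positivity can be restored at no cost by projection (Gajek, 1986). That argument fails for our risk, because the supremum over priors lies outside the expectation. Abowd et al. (2021) found a related cost of nonnegativity in private data release. Theorem 4.1 shows that the first-order design bias of the Nadaraya–Watson estimator (Fan, 1992) has a counterpart for all rules of the form (2).

Our proofs borrow four devices:

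- polynomial moment identities in lower bounds (Lepski et al., 1999);
- random signs in lower bounds for quadrature (Bakhvalov, 1959);
- determinantal sampling for unbiased least squares (Ermakov and Zolotukhin, 1960; Dereziński et al., 2022);
- multiscale estimation in a dual norm (Niles-Weed and Berthet, 2022).

## 6 Conclusion

We have shown that fitting a model and then applying Bayes' rule has a statistical cost that no choice of model can remove, and that importance weighting avoids this cost. For smooth likelihoods, we found the exact exponent and the smoothness of the ratio at which the cost disappears.

The bounds are worst-case statements over rich classes of priors. Those of Section 3 also rely on the i.i.d. design, and do not cover repeated simulation at a fixed latent value. It remains open to find the exact exponent in Corollary 3.4(ii), and to determine the gap for the particular priors that arise inside a filter.

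## A Proof of Theorems

We use the following consequence of Taylor's theorem, for scalar or Hilbert-valued $F$:
$$\|L_b*F-F\|_\infty\lesssim b^\sigma\|F\|_{C^\sigma},\qquad 0<\sigma\le s,\quad 0<b\le1. \tag{5}$$
Except in Theorem 4.2, $n$ is taken sufficiently large.

### A.1 Proof of Proposition 2.1

We need the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Let $Y_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le b$ and $\mathbb EY_i^2\preceq V$, where $V$ has finite trace. Then, with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iY_i-\mathbb EY_1\Big\|\lesssim \frac{b\ell}n+\sqrt{\frac{\|V\|\ell}n},\qquad \ell=\log\frac{2\operatorname{tr}V}{\delta\|V\|}.$$

Write $m=m_r$. The Fourier transform of $L$ decays rapidly, so (5) gives $\sum_{|k|\ge K}\|m_k\|^2\lesssim K^{-2s}$ for the Fourier coefficients of $m$. Summing over dyadic shells, we find $L_H*m=E_0^*\psi$ with $\lambda\|E_0\|_{\rm HS}^2\lesssim H^{2s}$.

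Let $C=\mathbb E_P[r\,\psi\otimes\psi]$, let $\hat C$ be its empirical version, and put $C_\lambda=C+\lambda I$. Evaluating the trace in the Fourier basis of the RKHS gives
$$\mathcal N=\operatorname{tr}(CC_\lambda^{-1})\lesssim\sum_k\min\{1,\lambda^{-1}(1+|k|)^{-2t}\}\lesssim H^{-d}.$$
Apply Bernstein's inequality to $Y_i=r(z_i)C_\lambda^{-1/2}(\psi(x_i)\otimes\psi(x_i))C_\lambda^{-1/2}$, with $b\asymp1/\lambda$ and $V=bCC_\lambda^{-1}$. We have $\|C\|\gtrsim1$, and $n\lambda$ is a positive power of $n$. Hence $\hat C+\lambda I\succeq C_\lambda/2$ with probability at least $1-n^{-2}$.

Let $\Xi=n^{-1}\sum_ir(z_i)\psi(x_i)\otimes(\phi(z_i)-E_0^*\psi(x_i))$. Then $\hat E-E_0=(\hat C+\lambda I)^{-1}(\Xi-\lambda E_0)$. On the preceding event,
$$\|C^{1/2}(\hat E-E_0)\|_{\rm HS}\le2\|C_\lambda^{-1/2}\Xi\|_{\rm HS}+2\sqrt\lambda\,\|E_0\|_{\rm HS}.$$
Since $\mathbb E_P[r(Z)(\phi(Z)-m(X))|X]=0$, Cauchy–Schwarz gives
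$$\|C_\lambda^{-1/2}\mathbb E\Xi\|_{\rm HS}^2\le\mathbb E_P[r\|m-E_0^*\psi\|^2]\lesssim H^{2s}.$$
The variance of $C_\lambda^{-1/2}\Xi$ is $O(\mathcal N/n)$. On the complementary event, comparison with $E=0$ in (1) gives $\|\hat E\|_{\rm HS}^2\lesssim1/\lambda\le n$. The risk is therefore $O(H^{2s}+H^{-d}/n)=O(n^{-\beta})$. ∎

Under Assumption 3.1, $m_r=\int r\phi g\,dz/\int rg\,dz$ has bounded $C^s$ norm. This proves the upper bounds for IW-KBR in Theorems 3.3 and 4.1. It also gives the one in Corollary 3.4(i), since that model lies in every $\mathcal G_s$ for a suitable $M$.

### A.2 Proof of the Lower Bounds in Section 3

Choose a unit vector $e$ such that $\langle\phi,e\rangle$ is nonconstant, and let $f=\langle\phi,e\rangle-\int\langle\phi,e\rangle dz$. It suffices to bound the error in the posterior mean of $f$.

The bound $n^{-\beta}$ for arbitrary rules is standard. Take $r=1$ and $g=1+w(x)f(z)$, where $w$ is a signed sum of about $H^{-d}$ disjoint bumps of mean zero, width $H$ and height $cH^s$. The posterior mean of $f$ is $w(x)\int f^2$. The Kullback–Leibler divergence between two such samples is $O(n\|w-w'\|_2^2)$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk $\gtrsim H^{2s}$.

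Now fix a plug-in rule with worst-case risk $R$ over $\mathcal G\times\mathcal R_\alpha$, where $\mathcal G\subseteq\mathcal G_s$. Let $x$ be uniform on $\mathbb T^d$ and independent of everything else. Write $\Delta=\hat\mu_x-\mu_x$ and $\bar m=\mu_x(f)$. Our first lemma removes the nonlinearity in (2).

**Lemma A.1.** *For every $g\in\mathcal G$ and $u\in C^\alpha$,*
$$\mathbb E\,\Delta\big(u(f-\bar m)\big)^2\lesssim R\,\|u\|_{C^\alpha}^2.$$

*Proof.* By homogeneity, assume $\|u\|_{C^\alpha}=1/2$. Let $m_\pm$ be the posterior means of $f$ for $r=1\pm u$. Let $e_\pm$ and $e_0$ be the signed errors of the rule for $r=1\pm u$ and $r=1$. Each has second moment at most $MR$, because $Q_X$ has density at least $1/M$.

Since $\Delta(1)=0$ and $\Delta(f)=e_0$,
$$\hat\mu_x(1\pm u)\,e_\pm=\Delta\big((1\pm u)(f-m_\pm)\big)=e_0\pm\Delta\big(u(f-m_\pm)\big).$$
Moreover, $\bar m=\frac12\mu_x(1+u)m_++\frac12\mu_x(1-u)m_-$ is a convex combination of $m_+$ and $m_-$. Thus $|\Delta(u(f-\bar m))|\le|e_0|+\frac32\max|e_\pm|$. ∎

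Next we randomize the likelihood. Divide $\mathcal Z$ into $J\ge n$ congruent cubes with i.i.d. labels $\theta_c$. Let $g\in\mathcal G$ be determined on each cube by its label, with $\mathbb Eg(x'|z)=1$ for all $x',z$. The *middle* of a cube is the concentric cube with half its side. Let $\mathcal F$ be generated by the sample, $x$ and the internal randomness of the rule.

**Lemma A.2.** *Let $h\to0$, $nh^d\to\infty$, $T\ge1$ and $TJ^{-1/2}=o(h^2)$. Suppose that $t_x(\theta)=\sum_ka_k(x)t_k(\theta)$ has a bounded number of terms, with $|a_k|\le T$ and $|t_k|\le1$. Put $\bar t_c=\mathbb E[t_x(\theta_c)|\mathcal F]$. Assume:*

*(a) For each fixed $x$, $\mathbb E[t_x(\theta_c)g(x|z)]=0$ for all $z$ in the middle of $c$.*

*(b) With probability at least $0.9$, all $\bar t_c$ are nonnegative and at most $C_0nh^d$ of them are below $h^2$.*

*Then*
$$R\gtrsim\min\{h^4J^{-2a}T^{-2},\ (nh^d)^{-1-2a}\}.$$

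*Proof.* Let $f^*=\max f>0$. The density of $\mu_x$ is at least $M^{-2}$, so $f^*-\bar m\ge M^{-2}f^*$. By continuity, there are a fixed open set $O\subset(0,1)^D$ and $c_1>0$ such that $f\ge c_1$ and $f-\bar m\ge c_1$ on $O$, for every $g$ and $x$. Fix a closed cube $A\subset O$. Sums over $c$ below run over the cubes contained in $A$.

*Step 1: the measure $\hat\mu_x$ concentrates on few cubes.* Let $b_c\in[0,1]$ be rescaled copies of one smooth bump, supported in the middles of the cubes. Then $\int b_c\asymp1/J$, and $\|\sum_c\tau_cb_c\|_{C^\alpha}\lesssim J^a$ whenever $|\tau_c|\le1$. The weights $w_c=\hat\mu_x(b_cf)$ are nonnegative and $\mathcal F$-measurable.

The numerator of $\bar m=\int f(g-1)dz/\int g\,dz$ is a sum of $J$ independent centered terms of size $O(1/J)$, given $x$. Hence $\mathbb E\bar m^2\lesssim1/J$. Let $u=\sum_c\tau_cb_c$, where the $\tau_c\in[-1,1]$ are functions of the labels. Applying Lemma A.1 conditionally on the labels gives
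$$\mathbb E|\Delta(uf)|\lesssim\eta:=\sqrt R\,J^a+J^{-1/2}. \tag{6}$$
In particular, for $u_0=\sum_cb_c$ and some $c_2>0$,
$$\sum_cw_c=\mu_x(u_0f)+\Delta(u_0f)\ge2c_2-|\Delta(u_0f)|. \tag{7}$$

Now let $u_x=\sum_ct_x(\theta_c)b_c$. Applying (6) to each $t_k$ gives $\mathbb E|\Delta(u_xf)|\lesssim T\eta$. By (a), the numerator of $\mu_x(u_xf)$ is also a sum of independent centered terms, so $\mathbb E|\mu_x(u_xf)|\lesssim TJ^{-1/2}$. Let $\mathcal E\in\mathcal F$ be the event in (b). Then
$$\mathbb E\Big[1_{\mathcal E}\sum_cw_c\bar t_c\Big]=\mathbb E\big[1_{\mathcal E}\,\hat\mu_x(u_xf)\big]\lesssim T\eta. \tag{8}$$

Fix a sufficiently small $c_3>0$. If $T\eta>c_3h^2$, then $R\gtrsim h^4J^{-2a}T^{-2}$ and we are done. Otherwise, (6)–(8) and Markov's inequality show that, with probability at least $1/2$, the event $\mathcal E$ holds together with
$$\sum_cw_c\ge\tfrac32c_2,\qquad\sum_{c:\,\bar t_c\ge h^2}w_c\le\tfrac12c_2.$$
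In that case $\hat\mu_x(S)\ge c_2/f^*$, where $S\subset A$ is a union of at most $C_0nh^d$ cubes.

*Step 2: a concentrated measure integrates poorly.* Let $(\chi_l)$ be a deterministic, nonnegative, smooth partition of unity on a grid of mesh $J_1^{-1/D}$, where $J_1=C_2nh^d$. For large $n$ we have $J_1\le J$. Apply Lemma A.1 to $\sum_l\pm\chi_l$ and average over independent signs. This gives
$$\mathbb E\sum_l\Delta\big(\chi_l(f-\bar m)\big)^2\lesssim RJ_1^{2a}. \tag{9}$$

On the event of Step 1, let $I$ index the functions $\chi_l$ whose supports meet $S$. These supports lie in $O$ for large $n$. Also $|I|\le C_3nh^d$, with $C_3$ independent of $C_2$. Therefore
$$\sum_{l\in I}\hat\mu_x\big(\chi_l(f-\bar m)\big)\ge\frac{c_1c_2}{f^*},\qquad\sum_{l\in I}\mu_x\big(\chi_l(f-\bar m)\big)\lesssim\frac{C_3}{C_2}.$$
Choose $C_2$ so that the second sum is at most $c_1c_2/(2f^*)$. By Cauchy–Schwarz, the sum in (9) is then $\gtrsim(nh^d)^{-1}$ with probability at least $1/2$. Hence $R\gtrsim(nh^d)^{-1-2a}$. ∎

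It remains to construct $t_x$. Define
$$\mathbf e(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j\le d},\qquad \rho(x'-x)=1-\frac{\langle\mathbf e(x),\mathbf e(x')\rangle}d.$$
Then $0\le\rho\le2$, and $\rho(u)\asymp|u|^2$ on the torus.

*Proof of the lower bound in Theorem 3.3.* Fix $0<\epsilon<1$. Take $J\asymp n^{1+\epsilon}$, $\ell_0=\lceil2/\epsilon\rceil$, and $h$ as in (3), for the given $a\ge0$. Let $\theta$ be uniform on $[-\delta,\delta]^{2d}$, and put $g_\theta=1+\langle\theta,\mathbf e\rangle$. Use the likelihood $g_{\theta_c}$ on cube $c$. It belongs to $\mathcal G_s$ for a small fixed $\delta$.

Let $(P_k)$ be an orthonormal basis, under the law of $\theta$, of the polynomials of degree at most $\ell_0$. Set
$$t_x(\theta)=\sum_kP_k\big(-\mathbf e(x)/d\big)P_k(\theta).$$
Integration against $t_x$ evaluates any such polynomial at $-\mathbf e(x)/d$. Consequently, for fixed $x,x_1,\dots,x_\ell$,
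$$\mathbb E\Big[t_x(\theta)\prod_{i=1}^\ell g_\theta(x_i)\Big]=\prod_{i=1}^\ell\rho(x_i-x),\qquad0\le\ell\le\ell_0. \tag{10}$$
We may take $T$ constant, and then $TJ^{-1/2}=o(h^2)$ because $h^2\ge n^{-2/5}$. Condition (a) follows from (10) and $\rho(0)=0$.

We now verify (b). The probability that some cube contains more than $\ell_0$ samples is at most $n(n/J)^{\ell_0}=o(1)$. An empty cube has $\bar t_c=1$. For a cube with $\ell\le\ell_0$ samples, Bayes' formula and (10) give
$$\bar t_c\ge M^{-\ell}\prod_{i:\,z_i\in c}\rho(x_i-x)\ge0.$$
Given the labels and the latents, the $x_i$ are independent with densities at most $M$. For $\ell=1$, the probability of $\bar t_c<h^2$ is therefore $O(h^d)$. For $2\le\ell\le\ell_0$ it is $O(h^{d-\epsilon})$, by Markov's inequality and the integrability of $\rho^{-(d-\epsilon)/2}$.

The expected number of cubes with at least two samples is $O(n^{1-\epsilon})$. So the expected number of cubes with at most $\ell_0$ samples and $\bar t_c<h^2$ is
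$$O(nh^d+n^{1-\epsilon}h^{d-\epsilon})=O(nh^d).$$
Markov's inequality gives (b). Lemma A.2 and (3) now yield $R\gtrsim n^{-\kappa-2a\epsilon}$. Since $\epsilon$ is arbitrary, the claim follows. There is no loss when $a=0$. ∎

*Proof of the lower bounds in Corollary 3.4.* Take $J\asymp n^3$ and $h=n^{-1/(d+4)}$. With probability tending to one, no cube contains two samples. By the argument above for $\ell\le1$, condition (b) holds provided that
$$\mathbb Et_x(\theta)=1,\qquad \mathbb E[t_x(\theta_c)g(x'|z)]\ge\rho(x'-x)/2\quad(z\in c).$$

For (i), let $G=\theta_c$ on $c$, with $\theta_c$ uniform on $\mathbb T^d$. Put
$$t_x(\theta)=1-e^{2\pi^2\sigma^2}\langle\mathbf e(x),\mathbf e(\theta)\rangle/d.$$
Then $\mathbb Et_x=1$ and $\mathbb E[t_x(\theta_c)g(x'|z)]=\rho(x'-x)$. Lemma A.2 applies with $T$ constant and $a=0$.

For (ii), let $B_c\in[0,1]$ be rescaled smooth bumps, supported inside $c$ and equal to one on its middle. Let $\theta_c$ be uniform on $\{-1,1\}^{2d}$, and let $\delta$ be a small multiple of $J^{-\gamma/D}$. Put
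$$g(x|z)=1+\delta B_c(z)\langle\theta_c,\mathbf e(x)\rangle,\qquad t_x(\theta)=1-\frac{\langle\theta,\mathbf e(x)\rangle}{d\delta}.$$
This likelihood has the required joint smoothness. We have $\mathbb Et_x=1$ and
$$\mathbb E[t_x(\theta_c)g(x'|z)]=1-B_c(z)+B_c(z)\rho(x'-x),$$
which gives (a) and (b). Here $T\asymp J^{\gamma/D}$, so $TJ^{-1/2}\lesssim n^{-1/2}=o(h^2)$. Both terms in Lemma A.2 are $\gtrsim n^{-4/(d+4)-6(\alpha+\gamma)/D}$. ∎

### A.3 Proof of the Plug-in Upper Bounds in Section 3

Fix $x$ and let $\omega=g(x|z)\,dz$. Suppose that $\hat\mu_x$ is obtained by normalizing a nonnegative measure $\hat\omega$, and equals $p$ if $\hat\omega=0$. Then
$$\omega(r)(\hat m_r-m_r)=(\hat\omega-\omega)(r\phi)-\hat m_r\,(\hat\omega-\omega)(r).$$
Here $\omega(r)\gtrsim1$ and $\hat m_r$ is bounded. It therefore suffices to bound $\mathbb E\|(\hat\omega-\omega)(F)\|^2$ for each fixed Hilbert-valued $F$ with $\|F\|_{C^\alpha}\le1$.

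For rejection ABC, $\hat\omega=n^{-1}\sum_iK_h(x-x_i)\delta_{z_i}$ has squared bias $O(h^4)$ and variance $O(1/(nh^d))$. This settles $\alpha=0$ and Corollary 3.4(i).

Now let $0<a\le a^*$, and put $a_0=(s-2)/(2s+d)$. Since $4+d(1+2a_0)<2s+d$, we have $\kappa(a_0)>\beta$. It follows that
$$a<a_0,\qquad h\le H,\qquad n^{-\beta}\le n^{-\kappa}.$$
By (4), the upper bound in Theorem 3.3 follows from the next two lemmas.

**Lemma A.3.** *Algorithm 1 falls back to $p$ with probability $O(1/n)$. On the complementary event $\mathcal E$,*
$$\mathbb E\Big[1_{\mathcal E}\Big\|\hat\nu(F)-\int Fg_h\,dz\Big\|^2\Big]\lesssim n^{-\beta}+J^{-1-2a}\lesssim n^{-\kappa}\log^{10}n.$$

*Proof.* Let $\nu_c$ be the probability measure on $c$ proportional to $g_h(x|z)\,dz$. Put $\Sigma_c=\nu_c(\mathbf p_c\mathbf p_c^\top)$ and $\mathbf w_c=\int\mathbf p_cg_h\,dz$. The eigenvalues of $\Sigma_c$ lie in $[M^{-2},M^2]$. Moreover,
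$$\Sigma_c^{-1}\mathbf w_c=\Big(\int_cg_h\,dz\Big)(1,0,\dots,0)^\top,\qquad\int_cg_h\,dz\asymp1/J. \tag{11}$$

Given their number, the accepted latents in $c$ are i.i.d. from $\nu_c$, independently across cubes. Extend them to infinite i.i.d. sequences. We analyze steps 2 and 3 on these sequences. The result agrees with the algorithm unless some cube runs out of samples.

For bounded i.i.d. pairs $(\mathbf a_l,\mathbf b_l)$ of vectors in $\mathbb R^N$,
$$\mathbb E\det\Big(\frac1k\sum_{l=1}^k\mathbf a_l\mathbf b_l^\top\Big)=\frac{k!}{(k-N)!\,k^N}\det\mathbb E[\mathbf a_1\mathbf b_1^\top]. \tag{12}$$
To see this, expand by multilinearity in the columns. Terms with a repeated index vanish, and the other terms have independent columns. By (12), each batch is kept with probability bounded below. The first kept batch has density proportional to $\det\hat\Sigma$ with respect to $\nu_c^{\otimes k}$, and this density is bounded.

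*Positivity.* For any fixed $\eta>0$, each of the following events has probability $1-O(e^{-c\log^2n})$:

- Cube $c$ has at least $k^2$ accepted samples. This is Chernoff's bound, since their expected number is of order $\log^5n$.
- One of the first $k$ batches is kept.
- $\|\hat\Sigma_c-\Sigma_c\|\le\eta$. This follows from Hoeffding's inequality and the bounded density.
- $\|\hat{\mathbf w}_c-\mathbf w_c\|\le\eta/J$. This is Bernstein's inequality: the bias is $O(H^s/J)$, the summands are $O(H^{-d})$ with variance $O(H^{-d}/J)$, and $nH^d/J\gtrsim\log^5n$.

For small $\eta$, these events and (11) make all weights positive. A union bound over the cubes proves the first claim.

*Error.* Define the least-squares coefficients
$$\hat{\mathbf f}_c=\hat\Sigma_c^{-1}\frac1k\sum_l\mathbf p_c(\zeta_{cl})F(\zeta_{cl}),\qquad\mathbf f_c=\Sigma_c^{-1}\nu_c(\mathbf p_cF).$$
We claim that $\mathbb E\hat{\mathbf f}_c=\mathbf f_c$. It suffices to treat scalar $F$. By Cramer's rule, $\det\hat\Sigma_c$ times the $j$th entry of $\hat{\mathbf f}_c$ is the determinant in (12), with $\mathbf a=\mathbf p_c$ and with $\mathbf b$ obtained from $\mathbf p_c$ by replacing its $j$th entry by $F$. That determinant also vanishes when $\hat\Sigma$ is singular. The claim follows by applying (12) to it and to $\det\hat\Sigma$.

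Subtracting a Taylor polynomial from $F$ on $c$ leaves $\hat{\mathbf f}_c-\mathbf f_c$ unchanged. After this subtraction, $\|F\|\lesssim J^{-a}$ on $c$. Since least squares is a projection,
$$\det\hat\Sigma\ \|\hat{\mathbf f}_c\|^2\lesssim\frac{\det\hat\Sigma}{\lambda_{\min}(\hat\Sigma)}J^{-2a}\lesssim J^{-2a}.$$
Thus $\mathbb E\|\hat{\mathbf f}_c-\mathbf f_c\|^2\lesssim J^{-2a}$.

Returning to the original $F$, equation (11) gives
$$\hat\nu(F)-\int Fg_h\,dz=\sum_c\hat{\mathbf w}_c^\top(\hat{\mathbf f}_c-\mathbf f_c)+\sum_c(\hat{\mathbf w}_c-\mathbf w_c)^\top\mathbf f_c.$$
Given the first half of the sample, the first sum has independent centered terms. Since $\mathbb E\|\hat{\mathbf w}_c\|^2\lesssim J^{-2}$, its second moment is $O(J^{-1-2a})$. The second sum is the error of a kernel estimate of $\int\bar Fg_h\,dz$, where $\bar F=\sum_c\mathbf p_c^\top\mathbf f_c$ is bounded and deterministic. By (5), its second moment is $O(H^{2s}+1/(nH^d))$. The last inequality of the lemma follows from (3) and $a<1/2$. ∎

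**Lemma A.4.** $\mathbb E\|\hat v-v(x|\cdot)\|_*^2\lesssim h^4n^{-2a}$.

*Proof.* The kernel $K_h$ is symmetric, so Taylor's formula with integral remainder gives
$$\|v(\cdot|z)\|_{C^{s-2}}\lesssim h^2,\qquad\|V_j\|_{L^2}\lesssim h^2H_j^{-2-d/2}.$$
For a dyadic cube $c$ of level $j$, with polynomial basis $\mathbf p_c$ as before, let
$$\mathbf d_c=\frac1n\sum_iV_j(x-x_i)\mathbf p_c(z_i)-\int\mathbf p_cv\,dz.$$
We have $V_j*g=L_{H_j}*v$. By (5) and the choice of $H_j$,
$$(\mathbb E\|\mathbf d_c\|^2)^{1/2}\lesssim2^{-jD}h^2H_j^{s-2}+h^2H_j^{-2-d/2}\sqrt{2^{-jD}/n}\asymp2^{-jD}h^2H_j^{s-2}.$$

If $\|F\|_{C^\alpha}\le1$, then $\|F-\Pi_jF\|_\infty\lesssim2^{-j\alpha}$. The coefficients of $(\Pi_j-\Pi_{j-1})F$ on each cube of level $j$ are therefore $O(2^{-j\alpha})$. Hence
$$\|\tilde v-v\|_*\lesssim\sum_j2^{-j\alpha}\sum_{c\text{ of level }j}\|\mathbf d_c\|+h^2n^{-a}.$$
By Minkowski's inequality and $a<a_0$,
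$$(\mathbb E\|\tilde v-v\|_*^2)^{1/2}\lesssim h^2\sum_{j:\,2^{jD}\le n}2^{-jDa}(2^{jD}/n)^{a_0}+h^2n^{-a}\lesssim h^2n^{-a}.$$
Since $v\ge0$, step 4 gives $\|\hat v-v\|_*\le2\|\tilde v-v\|_*+1/n$. A measurable choice of $\hat v$ is obtained by searching a countable dense subset of the nonnegative functions in $L^1$. ∎

Lemma A.4 also controls Hilbert-valued $F$, by testing against unit vectors. This completes the proof of Theorem 3.3.

### A.4 Proof of Theorems 4.1 and 4.2

#### A.4.1 Upper bounds

*Rejection ABC in Theorem 4.1.* Let $B_x$ be the acceptance region and $n_x$ the number of accepted samples. Given the observations, the variables $r(z_i)(y_i-m_r(x_i))$ are independent, bounded and centered. The sum of the accepted weights is at least $n_x/4$, and $m_r$ is Lipschitz. So the conditional mean squared error is $O(h^2+1/(n_x+1))$.

We have $\mathbb E[1/(n_x+1)]\le1/(nP_X(B_x))$. A partition into cubes of side at most $h/2$ shows that $\int dP_X(x)/P_X(B_x)\lesssim h^{-d}$. Since $Q_X\le9P_X$, the choice $h=n^{-1/(d+2)}$ gives the stated rate.

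*Theorem 4.2(i).* IW-KBR computes $\hat b_\theta=\sum_ir(z_i)y_ix_{i\theta}/\sum_ir(z_i)$ and selects the $\hat\theta$ that maximizes $|\hat b_\theta|$. The population value is $b_\theta=\vartheta\,\mathbb E_Q[X_jX_\theta]$. By Hoeffding's inequality, $\delta=\max_\theta|\hat b_\theta-b_\theta|$ satisfies $\mathbb E\delta^2\le C(\log d)/n$.

If $\hat\theta=j$, the error is at most $\delta$. Since $Q_X(x)\ge2^{-d}/18$, we have $|b_\theta|\le\frac{17}{18}|\vartheta|$ for $\theta\ne j$. Hence $\hat\theta\ne j$ implies $|\vartheta|\le36\delta$, and the error is at most $71\delta$. ∎

#### A.4.2 Lower bounds

**The model.** Let $\Gamma\subset\mathbb T^d$ be the grid with $N$ points per coordinate. For Theorem 4.1 take $N=\lceil n^{1/(d+2)}\rceil$. For Theorem 4.2 take $N=2$, and identify $\Gamma$ with $\{-1,1\}^d$ through $\cos2\pi x_j$. All constants in the latter case are absolute.

Divide $[0,1]$ into $J$ equal intervals. Let $G(u)\in\Gamma$ and $\sigma(u)\in\{-1,1\}$ be constant on each interval, with independent uniform values. The observation is $X=G(U)$. We use ratios
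$$r_\vartheta(y,u)=q(u)\big(1+\vartheta y\,v(u)\big),\qquad\vartheta\in\{0,\pm\tfrac12\},\quad\tfrac12\le q\le\tfrac32,\quad|v|\le1. \tag{13}$$
If $q$ and $v$ are functions of $G(u)$, the posterior mean is $\vartheta v(x)$.

Let $\bar\sigma(x)=\mathbb E_P[\sigma(U)|X=x]$. Let $\mathcal B$ be the event that $P_X(x)\ge\frac12N^{-d}$ and $|\bar\sigma(x)|\le\delta_n$ for all $x\in\Gamma$, where $\delta_n>0$ is chosen below. We send $J\to\infty$ with $n$ fixed, so that $\Pr(\mathcal B^c)\to0$.

Let $x$ be uniform on $\Gamma$ and independent of $(G,\sigma)$. Fix a signed plug-in rule with worst-case risk $R$. On $\mathcal B$ we have $Q_X\ge N^{-d}/18$. For any ratio that is chosen without using $x$ or the sample, and is admissible on $\mathcal B$, it follows that
$$\mathbb E\big[1_{\mathcal B}|\hat m_r(x)-m_r(x)|\big]\le\sqrt{18R}. \tag{14}$$

Define $\mathcal F$ as before, and call an interval *seen* if it contains a sampled latent. Given $\mathcal F$, the values of $G$ on unseen intervals and all values of $\sigma$ are independent and uniform. The values of $G$ on successive newly seen intervals are i.i.d. uniform and independent of $x$. Both facts remain true under sequential sampling.

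For functions of $u$, write $A(F)=\hat\mu_x(F(U))$ and $B(F)=\hat\mu_x(YF(U))$. For $b\in\mathbb R$, put
$$W_\vartheta=\hat\mu_x\big(r_\vartheta(Y-\vartheta b)\big)=B(q)+\vartheta\big(A(qv)-bA(q)\big)-\vartheta^2bB(qv). \tag{15}$$

*Proof of Theorem 4.2(ii).* Here $A$ is a probability measure. Take $q=1$, $v=G_j$ and $b=x_j$, and let $e_{j,\pm}$ be the absolute errors for $\vartheta=\pm\frac12$. By (15),
$$1-x_jA(G_j)=|W_{1/2}-W_{-1/2}|\le\tfrac32(e_{j,+}+e_{j,-}).$$
Unseen intervals contribute zero to $\mathbb E[A(G_j)|\mathcal F]$. The sub-Gaussian maximal inequality therefore gives
$$\mathbb E\,\frac1d\sum_jx_jA(G_j)\le\mathbb E\max\Big\{0,\max_i\frac{\langle x,x_i\rangle}d\Big\}\le\sqrt{\frac{2\log(n+1)}d}\le\frac12.$$
So the average expected error is at least $1/6$. The errors are bounded, and letting $J\to\infty$ in (14) gives $\sqrt{18R}\ge1/6$. ∎

For signed rules, we need a substitute for positivity.

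**Lemma A.5.** *Let $1/2\le|b|\le1$ and $\epsilon\le1/20$. Suppose that the answers for the three ratios in (13) are within $\epsilon$ of $\vartheta b$. Then $A(q)\ne0$ and*
$$|A(qv)-bA(q)|\le3\epsilon|A(q)|.$$

*Proof.* The answers lie strictly inside $(-1,1)$. Hence no projection took place and the denominators are nonzero. In particular, $A(q)\neq0$, and
$$|W_\vartheta|\le\epsilon\big(|A(q)|+|\vartheta|\,|B(qv)|\big).$$
The identity $W_{1/2}+W_{-1/2}-2W_0=-\frac12bB(qv)$ gives $\frac14|B(qv)|\le\epsilon(4|A(q)|+|B(qv)|)$. Thus $|B(qv)|\le|A(q)|$. The claim follows from $A(qv)-bA(q)=W_{1/2}-W_{-1/2}$. ∎

When $A(1)\ne0$, rescale $\hat\mu_x$ so that $A(1)=1$, and define
$$\xi(k)=A\big(e^{2\pi\mathrm i\langle k,G-x\rangle}\big),\qquad k\in\{0,\dots,N-1\}^d.$$

**Lemma A.6.** *For an independent uniform $k$,*
$$\Pr\big(A(1)=0\ \text{ or }\ |\xi(k)-1|>\tfrac12\big)\le CdN\sqrt R+\Pr(\mathcal B^c).$$

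*Proof.* Join $0$ to $k$ by a lattice path of at most $dN$ steps. Consider a step from $k'$ to $k''$ in direction $j$. Apply Lemma A.5, with $b=v(x)$, to all pairs
$$q\in\big\{1\pm\tfrac12\cos2\pi\langle k',G\rangle,\ 1\pm\tfrac12\sin2\pi\langle k',G\rangle\big\},\qquad v\in\big\{\tfrac34+c_0\cos2\pi G_j,\ \tfrac34+c_0\sin2\pi G_j\big\}.$$
Here $c_0\le1/4$ is small enough that the posteriors are admissible in Theorem 4.1. For Theorem 4.2 the sines vanish, and we use only the $\pm1$-valued function $v=\cos2\pi G_j$.

Let $\epsilon$ be the sum of the absolute errors for these ratios, of which there are at most 24. The expression $A(qv)-v(x)A(q)$ is bilinear in $(q,v)$ and vanishes for constant $v$. Taking linear combinations, we obtain
$$|\xi(k'')-\xi(k')|\le C\epsilon\,(1+|\xi(k')|)\qquad\text{if }\epsilon\le1/20.$$
Since $\xi(0)=1$, induction gives $|\xi(k)-1|\le1/2$ whenever the total error along the path is below a small constant. We include the error for $r=1$ in this total, which ensures $A(1)\ne0$. Equation (14) and Markov's inequality finish the proof. ∎

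From now on $u$ indexes the intervals, and $A_u$ is the mass that $A$ gives to interval $u$.

*Proof of the lower bound in Theorem 4.1.* Put $\|A\|^2=\sum_uA_u^2$ and $\tau=1/(10N)$. Use (13) with $q=1$ and $v=\frac34+\frac14\sigma$. The posterior mean is $\vartheta(\frac34+\frac14\bar\sigma(x))$. Choose $\delta_n\le\tau/4$ so small that, on $\mathcal B$, this function extends from the finite grid to a function of $C^s$ norm at most $M$.

If the three errors are at most $\tau/50$, Lemma A.5 gives $|A(\sigma)|\le12\tau/50+\delta_n<\tau/2$ on $\mathcal B$. On the other hand, $A(\sigma)$ is a Rademacher sum given $\mathcal F$. The Paley–Zygmund inequality gives $\Pr(|A(\sigma)|\ge\|A\|/2\,|\,\mathcal F)\ge3/16$. Together with (14), this yields
$$\Pr\big(A(1)\ne0,\ \|A\|>\tau\big)\lesssim N\sqrt R+\Pr(\mathcal B^c). \tag{16}$$

Since $n/N^d\le N^2$, Chernoff's bound shows that, with probability $1-o(1)$, no grid point is the value of $G$ on more than $2N^2$ seen intervals. Suppose that this holds and that $\|A\|\le\tau$. For $k\ne0$, the unseen terms of $\xi(k)$ are independent and centered. Parseval's identity for the seen terms then gives
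$$\mathbb E\big[|\xi(k)|^21_{k\ne0}\,\big|\,\mathcal F\big]\le\sum_{x'\in\Gamma}\Big(\sum_{u\text{ seen}:\,G(u)=x'}A_u\Big)^2+\sum_{u\text{ unseen}}A_u^2\le2N^2\tau^2=\frac1{50}.$$
The conditional probability of $|\xi(k)|\ge1/2$ is therefore at most $0.08+N^{-d}$. Combining this with Lemma A.6 and (16), and letting $J\to\infty$, we get
$$1\le CN\sqrt R+0.08+o(1).$$
Hence $R\gtrsim N^{-2}\asymp n^{-2/(d+2)}$. ∎

*Proof of Theorem 4.2(iii).* Here $N=2$. Regard $\Gamma$ as a vector space over the field with two elements. With probability at least $1-n^42^{-d}\ge15/16$, no sum of between one and four of the vectors $G(u)-x$, over distinct seen intervals, is zero. On this event, the corresponding signs $e^{2\pi\mathrm i\langle k,G(u)-x\rangle}$ are four-wise independent given $\mathcal F$.

Let $S$ be the part of $\xi(k)$ contributed by seen intervals. Conditionally on $\mathcal F$, we have $\mathbb ES=0$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By Hölder's inequality and Cauchy–Schwarz,
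$$\sqrt{\mathbb ES^2/3}\le\mathbb E|S|=2\,\mathbb E\max\{-S,0\}\le2\sqrt{\mathbb ES^2\,\Pr(S\le0)}.$$
Thus $\Pr(S\le0\,|\,\mathcal F)\ge1/12$, which also holds if $S\equiv0$. Given $\mathcal F$ and $k\ne0$, the unseen part of $\xi(k)$ is symmetric. The condition on $n$ forces $d\ge4$, so
$$\Pr\big(A(1)=0\text{ or }\xi(k)\le0\big)\ge\frac{15}{16}\cdot\frac12\Big(\frac1{12}-2^{-d}\Big)\ge\frac5{512}.$$
Letting $J\to\infty$ in Lemma A.6 gives $R\ge c/d^2$. ∎
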